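\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{listings}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Kbar}{\overline{\mathbb{K}}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Loc}{\mathcal{L}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\MA}{\mathsf{MA}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\lab}{\mathsf{label}}
\newcommand{\tab}{\mathsf{table}}
\newcommand{\stab}{\mathsf{stability}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\mainmatter
\title{No Efficient PINQ Is Complete,\\ Unless the Polynomial Hierarchy Collapses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{No Efficient PINQ Is Complete, Unless PH Collapses}
\institute{}
\maketitle

\begin{abstract}
PINQ and its successors guarantee differential privacy for every program that they run. We ask whether such a system can also express every efficient private analysis. The analyst may rewrite the analysis at will and attach any annotation or proof, as long as the result has polynomial length and is checked and run in polynomial time. We prove that a system which matches the Laplace mechanism on all sensitivity-one queries computed by circuits exists if and only if $\coNP\subseteq\MA$. Otherwise, for every $\eta>0$, every system has such queries on tables of $n$ records for which, at a suitably small privacy budget, its error is larger by a factor $n^{1-\eta}$. A factor $n$ is achieved by ignoring the data.
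\end{abstract}

\section{Introduction}

A numerical query has \emph{sensitivity one} if adding or removing a record changes its value by at most one. The first theorem of differential privacy \cite{DMNS} says that any such query can be released with $\eps$-differential privacy and error $O(1/\eps)$, by adding Laplace noise. To use the theorem, someone has to know that the sensitivity is one.

McSherry's PINQ \cite{McSherry} relieves the data owner of this duty. Analyses are assembled from a fixed library, and the system works out how much noise they need. Ebadi and Sands \cite{ES} gave a model of this design, Featherweight PINQ, and proved it \emph{sound}: every client program is differentially private. Their model leaves the library unspecified. It only assumes a function $\stab$ which correctly bounds the stability of each transformation.

This invites the converse question. Can the library be chosen so that the system is also \emph{complete}, in the sense that anything which can be computed efficiently and privately can be computed inside it, about as efficiently and as accurately? The question applies equally to later libraries, type systems and program logics \cite{wPINQ,Fuzz,Barthe,GHV}.

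\paragraph{Known obstacles.}
Two kinds of negative result are known, and neither answers the question.
\begin{itemize}
\item It is hard to decide whether a \emph{given} program is private \cite{AFG,GNP,BGG}. But an analyst need not submit the given program. Take the query which returns $n$ if some record is a solution of a system of equations $\Phi$, and $0$ otherwise. It has sensitivity one just when $\Phi$ is unsatisfiable. In that case it is the constant $0$, which every system can express.
\item It is expensive to enforce privacy on a query supplied as a \emph{black box} \cite{JR,LRSS}. But PINQ does not work with black boxes. The analyst exposes the structure of the query, and in other systems may supply types or an entire proof.
\end{itemize}
To rule out completeness we need a query that is cheap to compute and really has sensitivity one, while \emph{no} cheap program for it, however written and even if only approximate, can be run safely.

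\paragraph{Results.}
We model an arbitrary system as a \emph{platform}: an algorithm which takes a program and a table, and is differentially private whatever the program. The cost of a program covers its length and the time to check and run it. Queries are given by circuits, and map tables of at most $n$ records to $\{0,\dots,n\}$. We prove the following.
\begin{enumerate}
\item Some platform answers all sensitivity-one queries at polynomial cost with error $O(1/\eps)$ if and only if $\coNP\subseteq\MA$. For any fixed $0<\eta<1$ the same is true of error $O(n^{1-\eta}/\eps)$ (Theorem~\ref{thm:main}). The inclusion $\coNP\subseteq\MA$ would collapse the polynomial hierarchy \cite{BHZ}.
\item Suppose the inclusion fails, and fix any $d\ge2$. At budgets of order $n^{-1/d}$, every platform has queries on which Laplace noise gives error $O(n^{1/d})$ while programs of polynomial cost have error $\Omega(n^{1-1/d})$ (Corollary~\ref{cor:gap}). Also, whatever library is given to Featherweight PINQ, some efficient transformation of stability one can be expressed at polynomial cost only with a scaling factor above $n^{1-\eta}$, if at all (Corollary~\ref{cor:pinq}).
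\item Under the same assumption the gap persists at $\eps=1$ for batches of queries under pure differential privacy. For independently sampled records it becomes an almost quadratic increase in the amount of data needed (Section~\ref{sec:limits}).
\end{enumerate}
The negative results rest on one construction. From a system of equations $\Phi$ we build an efficient query which has sensitivity one if $\Phi$ is unsatisfiable. Any program that approximates this query, on any platform, can be used as a proof that $\Phi$ is unsatisfiable.

\section{PINQ}\label{sec:pinq}

We recall the parts of Featherweight PINQ \cite{ES} that we need. A table is a finite set of records, and the distance between two tables is the size $|T\ominus T'|$ of their symmetric difference. A transformation has \emph{stability} $(c_1,\dots,c_m)$ if a change of one record in its $i$th argument changes at most $c_i$ records of its result.

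The system stores each table with a \emph{scaling factor}, which is $1$ for the input. An assignment that applies $F$ to tables with factors $s_1,\dots,s_m$ yields a table with factor $\sum_i c_is_i$, where $\stab(F)=(c_1,\dots,c_m)$. This factor bounds the stability of the table as a function of the input. An $\eps$-private query on a table with factor $s$ takes $s\eps$ from the budget, and is refused if the budget is too small. Ebadi and Sands prove that with initial budget $\eps$ the traces of every client are $\eps$-differentially private.

\begin{lstlisting}[caption={Counting after a transformation (schematic)},label=lst:count]
var data    = new PINQueryable<Record>(rawdata, agent);
var derived = G(data);        // some chain of library calls
var answer  = derived.NoisyCount(epsilon);
\end{lstlisting}

Listing~\ref{lst:count} shows why the library matters. If $f$ has sensitivity one and non-negative integer values, then $G(T)=\{1,\dots,f(T)\}$ has stability one, and line~3 is the Laplace mechanism for $f$. But line~2 must be written with library calls. If the best way of doing so has scaling factor $s$, then a fixed budget buys $s$ times more noise.

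\section{Idealised Platform}\label{sec:platform}

In this section we discard the library and the bookkeeping, and keep only the guarantee. Logarithms are natural. A \emph{budget} is a number $\eps=1/k$ with $k$ a positive integer. Two tables are \emph{neighbours} if they are at distance one.

\begin{definition}[Query]
A \emph{query} $f$ consists of positive integers $n$ and $\ell$ and a Boolean circuit which maps each table of at most $n$ records of $\ell$ bits, presented as a sorted list, to a number in $\{0,\dots,n\}$. Its description length is $|f|\ge n\ell$. It has \emph{sensitivity one} if $|f(T)-f(T')|\le1$ for all neighbours $T,T'$.
\end{definition}

\paragraph{Noise.}
We use a discrete form of Laplace noise \cite{GRS}. The \emph{noise for budget} $\eps$ takes each integer value $j$ with probability proportional to $(1+\eps)^{-|j|}$. Adding it to a sensitivity-one query is $\eps$-differentially private. Its magnitude exceeds $6/\eps$ with probability at most $(1+\eps)^{-6/\eps}\le1/64$. As a difference of two geometric variables, it can be sampled exactly in expected time polynomial in $1/\eps$.

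\begin{definition}[Platform]
A \emph{platform} is a randomised algorithm $U$ which takes parameters $n,\ell$, a budget $\eps$, a string $\pi$ called the \emph{program}, and a table $T$ of at most $n$ records of $\ell$ bits. It is \emph{sound} if for all $n,\ell,\eps,\pi$, all neighbours $T,T'$ and all sets $O$ of outputs,
\[
\Pr[U(n,\ell,\eps,\pi,T)\in O]\le e^{\eps}\Pr[U(n,\ell,\eps,\pi,T')\in O].
\]
It is \emph{weakly sound} if this holds with $\eps/10$ added on the right.
\end{definition}

Weak soundness is $(\eps,\delta)$-differential privacy with a very generous $\delta$. Since $e^\eps-1+\eps/10\le2\eps$, and any two tables are joined by first deleting and then inserting records, it implies
\begin{equation}\label{eq:tv}
\bigl|\Pr[U(\dots,T)\in O]-\Pr[U(\dots,T')\in O]\bigr|\le2\eps\,|T\ominus T'|.
\end{equation}

Featherweight PINQ with any computable library is a sound platform, whose programs are the codes of clients. So is a language with a sound type system, or a checker for proofs in a sound logic followed by an interpreter. In these cases the derivation is part of $\pi$, and a rejected program produces a fixed output. Run-time enforcement is covered too.

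\begin{definition}[Completeness]
A program $\pi$ \emph{answers} $f$ at budget $\eps$ with \emph{error} $E$ and \emph{cost} $S$ if $|\pi|\le S$ and, for every table $T$, with probability at least $2/3$ the platform stops within $S$ steps and returns a number within $E$ of $f(T)$.

A platform is \emph{complete with overhead} $g(n)$ if there is a polynomial $p$ such that, for every sensitivity-one query $f$ and every budget $\eps$, some program answers $f$ with error $g(n)/\eps$ and cost $p(|f|+1/\eps)$.
\end{definition}

The program only has to exist. It need not resemble the circuit for $f$, and we do not ask how the analyst finds it. Overhead $n$ is trivial: always answer $0$.

\paragraph{Refutations.}
A \emph{system} $\Phi$ is a list of quadratic equations over $\F_2$ in variables $x_1,\dots,x_v$, where $1\le v\le|\Phi|$. We put $x_0=1$ and write each equation as $\sum_{i,j=0}^vA_{ij}x_ix_j=0$. Satisfiability of systems is $\NP$-complete, since each gate of a circuit is a quadratic equation.

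\begin{definition}[Refutation system]
A \emph{refutation system} is a randomised polynomial-time algorithm $V(\Phi,\rho)$ which, if $\Phi$ is satisfiable, accepts with probability at most $1/3$ for every string $\rho$. A \emph{refutation} of $\Phi$ is a string accepted with probability at least $2/3$.
\end{definition}

This is a proof system in the sense of Cook and Reckhow \cite{CR}, with a randomised checker. The inclusion $\coNP\subseteq\MA$ says exactly that in some refutation system every unsatisfiable $\Phi$ has a refutation of length polynomial in $|\Phi|$.

\section{Queries from Equations}\label{sec:construction}

We now build the query $f_\Phi$. It comes with two families of tables that are easy to sample. If $\Phi$ is unsatisfiable, $f_\Phi$ has sensitivity one and takes very different values on the two families. If $\Phi$ is satisfiable, a small change to a random table of one family produces a random table of the other.

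\subsection{Tables as Words}

\paragraph{Parameters.}
Fix a constant $d\ge2$. Given $\Phi$, put
\[
h=\bigl(16(d+3)|\Phi|\bigr)^d,\qquad N=h^d,\qquad R=N-1,\qquad D=(d+3)h .
\]
Let $q$ be the least power of two greater than $8vD$, and let $n=q^d$. Then $h<q\le16v(d+3)h\le h^{1+1/d}$, so $n\le hN$. Hence $n$ is polynomial in $|\Phi|$, $n\ge|\Phi|$, and
\begin{equation}\label{eq:params}
q=n^{1/d},\qquad n^{1-1/d}\le N\le n .
\end{equation}

\paragraph{Fields and matrices.}
Let $\F$ be the field with $q$ elements, and let $\K=\F(\zeta)$ be an extension of degree $v+1$. Both can be constructed deterministically in polynomial time \cite{Shoup}. Let $W$ be the $\K$-space of symmetric matrices $\xi=(\xi_{ij})_{i,j=0}^v$ over $\K$ such that $\sum_{i,j}A_{ij}\xi_{ij}=0$ for each equation $A$ of $\Phi$.

We write $\xi^{(2)}$ for the matrix obtained by squaring each entry of $\xi$. This operation is additive, because the characteristic is two. We also use the column vectors $\bz=(1,\zeta,\dots,\zeta^v)^{\top}$ and $\be=(1,0,\dots,0)^{\top}$.

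\paragraph{Words.}
A \emph{word} is a function $z:\F^d\to W$. It acts on polynomials $g\in\K[Z_1,\dots,Z_d]$ by
\[
z[g]=\sum_{a\in\F^d}g(a)\,z(a)\in W .
\]
A record encodes a pair $(a,\xi)$ with \emph{key} $a\in\F^d$ and \emph{value} $\xi\in W$. Strings that encode no such pair are ignored. A table $T$ determines a word $z_T$, where $z_T(a)$ is the lexicographically least value that occurs with key $a$, or $0$ if there is none. The words of neighbouring tables differ in at most one point. Conversely, a word $z$ is the word of the $n$-record table $\tab(z)=\{(a,z(a))\mid a\in\F^d\}$.

\paragraph{Substitution.}
For $g\in\K[Z_1,\dots,Z_d]$ define a polynomial in one variable by
\[
g^*(Y)=g\bigl(Y,Y^h,Y^{h^2},\dots,Y^{h^{d-1}}\bigr).
\]
The map $g\mapsto g^*$ is a homomorphism of $\K$-algebras. Let $\Pol$ be the space of polynomials of degree less than $h$ in each variable. It has dimension $N$, and the substitution maps it bijectively to the polynomials in $Y$ of degree less than $N$.

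Every $j<4N$ is uniquely $\sum_ij_ih^{i-1}$ with $0\le j_1,\dots,j_{d-1}<h$ and $0\le j_d<4h$. Sending $Y^j$ to $\prod_iZ_i^{j_i}$ defines a linear \emph{lift} $u\mapsto\hat u$ on polynomials of degree less than $4N$, with $(\hat u)^*=u$. Lifts and members of $\Pol$ have total degree at most $D$.

\subsection{The Query}

\begin{definition}[Locators and codewords]\label{def:loc}
A polynomial $\Lambda\in\Pol$ is a \emph{locator} of the word $z$ if, for all $g$ of total degree at most $3D$,
\begin{align}
z[\Lambda g]&=0\quad\text{whenever }g^*=0,\tag{L1}\\
z[(\Lambda g)^2]&=z[\Lambda g]^{(2)},\tag{L2}\\
z[\Lambda g]\,\bz&=z[Z_1\Lambda g]\,\be.\tag{L3}
\end{align}
The set of locators is $\Loc(z)$. A \emph{codeword} is a word with $\Loc(z)=\Pol$, and its \emph{label} is $\lab(z)=z[1]_{00}$.
\end{definition}

Taking entrywise square roots turns (L2) into a condition that is $\K$-linear in $\Lambda g$. So $\Loc(z)$ is a $\K$-subspace of $\Pol$. For fixed $\Lambda$ all three conditions are additive in $z$, so the codewords form an $\F_2$-space $\Code$. By (L2) with $\Lambda=g=1$, a label equals its own square. Hence $\lab$ is an $\F_2$-linear map from $\Code$ to $\{0,1\}$. We write $\Code_0$ and $\Code_1$ for the codewords with each label.

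\begin{definition}[Explanations]\label{def:expl}
A \emph{functional} is a $\K$-linear map $\mu$ from the polynomials in $\K[Y]$ of degree less than $4N$ to $W$. It is \emph{consistent on} a polynomial $G$ if, for all multiples $u$ of $G$ of degree less than $2N$,
\begin{equation}\label{eq:cons}
\mu[u^2]=\mu[u]^{(2)}\qquad\text{and}\qquad\mu[u]\,\bz=\mu[Yu]\,\be .
\end{equation}
Let $\Lambda$ be a nonzero locator of $z$. The functional $\mu$ \emph{matches} $(z,\Lambda)$ if
\[
\mu[\Lambda^*u]=z[\Lambda\hat u]\qquad\text{whenever }\deg(\Lambda^*u)<4N .
\]
It \emph{explains} $(z,\Lambda)$ if it matches $(z,\Lambda)$ and is consistent on $1$. The pair $(z,\Lambda)$ is \emph{positive} if it has an explanation with $\mu[1]_{00}=1$.
\end{definition}

\begin{definition}[The query $f_\Phi$]
Given a table $T$, compute a basis of $\Loc(z_T)$ by a fixed deterministic algorithm. If the basis is nonempty and $(z_T,\Lambda)$ is positive for its first element $\Lambda$, then $f_\Phi(T)=\dim\Loc(z_T)-1$. Otherwise $f_\Phi(T)=0$.
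\end{definition}

\begin{lemma}\label{lem:eff}
A circuit for $f_\Phi$ and an $\F_2$-basis of $\Code$ can be computed from $\Phi$ in polynomial time.
\end{lemma}
\begin{proof}
The polynomials of total degree at most $3D$ form a space of dimension at most $n$. It suffices to impose (L2) and (L3) on a basis of this space, and (L1) on a basis of the subspace where $g^*=0$. So $\Loc(z)$ is the solution space of a $\K$-linear system of polynomial size. Letting $\Lambda$ range over a basis of $\Pol$ and taking $z$ as the unknown describes $\Code$ by an $\F_2$-linear system. Likewise it suffices to impose consistency and matching on monomials $u$, so positivity is the solvability of an $\F_2$-affine system in the $4N$ values $\mu[Y^j]$. Gaussian elimination solves all three.\qed
\end{proof}

\paragraph{Understanding the query.}
Suppose a codeword is altered at $t$ points. Every $\Lambda\in\Pol$ that vanishes at those points is still a locator, so the dimension of $\Loc$ falls by at most $t$. Thus the dimension measures how intact the word is, and it changes slowly. Positivity is an attempt to read the original label through one locator. The danger is that two locators of the same word give different readings, for then $f_\Phi$ could fall from a large value to $0$ in one step. We will see that any such disagreement yields a solution of $\Phi$.

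We first treat the case where a solution exists.

\begin{lemma}\label{lem:short}
If $\Phi$ is satisfiable then some $w\in\Code_1$ is nonzero at no more than $q$ points.
\end{lemma}
\begin{proof}
Let $x=(1,x_1,\dots,x_v)^{\top}$ be a solution, so that $xx^{\top}\in W$, and put $\omega=\sum_jx_j\zeta^j$. For $i=1,\dots,d$ let $Q_i\in\F[X]$ be the polynomial of degree at most $v$ with $Q_i(\zeta)=\omega^{h^{i-1}}$. Write $Q=(Q_1,\dots,Q_d)$, and note that $Q(t)\in\F^d$ for $t\in\F$. Let $(L_t)_{t\in\F}$ be the Lagrange basis polynomials for the $q$ points of $\F$, and define
\[
w(a)=\sum_{t\in\F:\;Q(t)=a}L_t(\zeta)\,xx^{\top}.
\]
This word is nonzero at no more than $q$ points. If $g$ has total degree at most $8D$, then $g(Q(X))$ has degree at most $8vD<q$. Interpolation gives
\[
w[g]=\sum_{t\in\F}L_t(\zeta)\,g(Q(t))\,xx^{\top}=g(Q(\zeta))\,xx^{\top}=g^*(\omega)\,xx^{\top}.
\]
Every polynomial to which the word is applied in Definition~\ref{def:loc} has total degree at most $8D$. So (L1) holds for all $\Lambda\in\Pol$. So does (L2), as $xx^{\top}$ has entries $0$ and $1$. So does (L3), as $xx^{\top}\bz=\omega x=\omega\,xx^{\top}\be$. Finally $w[1]_{00}=1$.\qed
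\end{proof}

When there is no solution, the query behaves as intended.

\begin{theorem}\label{thm:sens}
If $\Phi$ is unsatisfiable then $f_\Phi$ has sensitivity one, and $f_\Phi(\tab(z))=R\cdot\lab(z)$ for every codeword $z$.
\end{theorem}

Appendix~\ref{app:sens} contains the proof.

\section{Completeness for Platforms}\label{sec:main}

We now translate platforms into refutation systems and back, and then draw the conclusions.

\begin{lemma}[Programs are refutations]\label{lem:toproof}
For every weakly sound platform $U$ and every $d\ge2$ there is a refutation system with the following property. If $\Phi$ is unsatisfiable and some program answers $f_\Phi$ at budget $\eps=1/(40q)$ with error less than $R/2$ and cost $S$, then $\Phi$ has a refutation of length $O(S)$.
\end{lemma}
\begin{proof}
The verifier reads $\rho$ as a program $\pi$ and a number $S$ in unary. It computes a basis of $\Code$. If $\Code_1$ is empty it accepts, which is safe by Lemma~\ref{lem:short}. Otherwise it can sample uniformly from $\Code_0$ and from $\Code_1$.

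For $i\in\{0,1\}$, consider running $\pi$ at budget $\eps$ on $\tab(z)$, with $z$ uniform in $\Code_i$. Let $\sigma_i$ be the probability that $U$ stops within $S$ steps with an answer at distance less than $R/2$ from $iR$. With a constant number of trials the verifier obtains estimates of $\sigma_0$ and $\sigma_1$ which, with probability at least $2/3$, are both correct to within $0.05$. It accepts if both estimates exceed $0.61$. This takes polynomial time.

Suppose $\Phi$ is unsatisfiable and $\pi$ is as in the statement. By Theorem~\ref{thm:sens}, $\sigma_0,\sigma_1\ge2/3$. So the verifier accepts with probability at least $2/3$.

Suppose $\Phi$ is satisfiable, and let $\pi$ and $S$ be arbitrary. Let $P_i$ be the probability that the run above, with no time limit, returns an answer greater than $R/2$. Take $w$ from Lemma~\ref{lem:short}. If $z$ is uniform in $\Code_0$ then $z+w$ is uniform in $\Code_1$, and $|\tab(z)\ominus\tab(z+w)|\le2q$. By (\ref{eq:tv}), $P_1-P_0\le4q\eps=0.1$. Therefore
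\[
\sigma_0+\sigma_1\le(1-P_0)+P_1\le1.1 .
\]
One of the two is at most $0.55$, so the verifier accepts with probability at most $1/3$.\qed
\end{proof}

The opposite direction is a form of proof-carrying code \cite{Necula}. A pair of neighbouring tables witnesses that a query $f$ does not have sensitivity one. So from $f$ we can compute in polynomial time a system $\Psi_f$ which is unsatisfiable if and only if $f$ has sensitivity one.

\begin{lemma}[Refutations are programs]\label{lem:toprog}
For every refutation system $V$ there is a sound platform with the following property. If $\Psi_f$ has a refutation $\rho$, then at every budget $\eps$ some program answers $f$ with error $6/\eps$ and cost polynomial in $|f|+|\rho|+1/\eps$.
\end{lemma}
\begin{proof}
The platform reads its program as a pair $(f,\rho)$, truncating the outputs of the circuit to $\{0,\dots,n\}$. It answers $0$ if the program is malformed or has the wrong parameters. Otherwise, with probability $1/8$, it returns a uniform element of $\{0,\dots,n\}$.

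In the remaining case it runs $V(\Psi_f,\rho)$ repeatedly and takes the majority, reducing the error probability from $1/3$ to $\beta=\eps/(8(n+1))$. On rejection it answers $0$. On acceptance it adds the noise for budget $\eps$ to $f(T)$ and truncates the result to $\{0,\dots,n\}$.

The choice of branch is independent of $T$. If $f$ has sensitivity one then each branch is $\eps$-differentially private. If not, the last branch is taken with probability at most $\beta$. The other branches give each output a probability that is independent of $T$ and at least $1/(8(n+1))$. So the probabilities of an output on any two tables have ratio at most $1+8(n+1)\beta\le e^\eps$. Hence the platform is sound.

Let $\rho$ be a refutation. The expected running time is polynomial, so some polynomial bound is exceeded with probability at most $1/16$. The probability of a late or inaccurate answer is then at most $1/8+\beta+1/64+1/16<1/3$.\qed
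\end{proof}

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item $\coNP\subseteq\MA$.
\item Some sound platform is complete with overhead $6$.
\item For some $\eta>0$, some weakly sound platform is complete with overhead $O(n^{1-\eta})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:toprog} shows that (1) implies (2), and (2) plainly implies (3). Assume (3) and fix $d\ge2$ with $d>2/\eta$. Let $\Phi$ be unsatisfiable. By Lemma~\ref{lem:eff} and Theorem~\ref{thm:sens}, $f_\Phi$ is a sensitivity-one query of size polynomial in $|\Phi|$. So at budget $1/(40q)$ some program answers it with cost polynomial in $|\Phi|$ and error $O(n^{1-\eta+1/d})$. By (\ref{eq:params}) this error is less than $R/2$ for all but finitely many $\Phi$. Lemma~\ref{lem:toproof} gives refutations of polynomial length, and the exceptions can be built into the verifier.\qed
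\end{proof}

The same argument gives an explicit form of the gap.

\begin{corollary}\label{cor:gap}
Assume $\coNP\not\subseteq\MA$. For every weakly sound platform, every $d\ge2$ and every polynomial $p$ there are sensitivity-one queries $f$, with arbitrarily large $n$, such that no program of cost $p(|f|)$ answers $f$ at budget $n^{-1/d}/40$ with error $n^{1-1/d}/4$.
\end{corollary}
\begin{proof}
We have $n^{1-1/d}/4<R/2$. If such programs existed for all but finitely many $f_\Phi$ with $\Phi$ unsatisfiable, Lemma~\ref{lem:toproof} would give $\coNP\subseteq\MA$.\qed
\end{proof}

At this budget, adding noise to $f$ directly gives error at most $240\,n^{1/d}$ with probability at least $63/64$. We can now return to line~2 of Listing~\ref{lst:count}.

\begin{corollary}[No complete library]\label{cor:pinq}
Assume $\coNP\not\subseteq\MA$. Give Featherweight PINQ any library of transformations, finite or infinite, with an evaluation algorithm and a sound, computable function $\stab$. For every $0<\eta<1$ and every polynomial $p$ there is a transformation $G$ of stability one on tables of at most $n$ records, given by a circuit, with the following property. Every sequence of assignments that computes $G$, and has length and running time at most $p(|G|)$ including the calls to $\stab$, gives its result a scaling factor greater than $n^{1-\eta}$.
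\end{corollary}
\begin{proof}
Consider the platform which reads its program as a sequence of assignments and executes it. If the result has scaling factor $s$, the platform releases its size plus the noise for budget $\eps/\max(s,1)$. This is sound, because $s$ bounds the stability of the result and does not depend on the data. If the corollary failed for some $\eta$ and $p$, then the transformations $G(T)=\{1,\dots,f(T)\}$ would show this platform to be complete with overhead $6n^{1-\eta}$. That contradicts Theorem~\ref{thm:main}.\qed
\end{proof}

\section{Related Work}

Our starting point is the model of Ebadi and Sands \cite{ES}, whose treatment of clients and libraries as arbitrary parameters suggested quantifying over all systems. Gaboardi, Hay and Vadhan \cite{GHV} survey the systems that followed PINQ.

The closest lower bounds concern privacy wrappers, which Jha and Raskhodnikova \cite{JR} first built from local Lipschitz filters. Linder, Raskhodnikova, Smith and Steinke \cite{LRSS} give wrappers that are sound for every function and essentially match Laplace noise when the sensitivity is one. They show that this requires $n^{\Omega(1/\eps)}$ evaluations of the function. Their bound is unconditional, but applies to a wrapper with black-box access. Ours needs a complexity assumption, which Theorem~\ref{thm:main} shows to be necessary, and allows the analyst to supply any program and any proof.

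Arapinis, Figueira and Gaboardi \cite{AFG} show that sensitivity is not computable for relational algebra. Gaboardi, Nissim and Purser \cite{GNP} and Bun, Gaboardi and Glinskih \cite{BGG} determine the complexity of verifying differential privacy for loop-free and Boolean programs. These results concern a given program. They leave open whether some other, easily verified program computes the same thing.

Steinke \cite{Steinke} and Leeman and Manurangsi \cite{LM} study a complementary question of expressiveness: how well selection can be performed by adding noise to sensitivity-one queries. In their model all such queries are available. We study the cost of making them available safely.

Our construction borrows several ideas. The use of power sums with binary coefficients to obtain polynomial gaps for problems about codes comes from a recent hardness proof by OpenAI for the nearest codeword and closest vector problems \cite{OpenAI}; we use none of its results. The substitution $g\mapsto g^*$ and the curve $Q$ are those of Parvaresh and Vardy \cite{PV}, as analysed by Guruswami, Umans and Vadhan \cite{GUV}. Interpolation along a curve goes back to Beaver and Feigenbaum \cite{BF}, and error locators are classical in algebraic decoding (see Pellikaan \cite{Pellikaan}). The verifier's experiment resembles the protocol of Goldreich and Goldwasser \cite{GG} for showing that two cosets are far apart.

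Lemma~\ref{lem:short} and Theorem~\ref{thm:sens} imply that the Hamming distance between $\Code_0$ and $\Code_1$ is at most $q$ or at least $R$, according as $\Phi$ is satisfiable or not. We claim no priority for this hardness of approximation. By itself it would not give our theorem, which also needs an \emph{efficient} sensitivity-one function that separates the cosets whenever $\Phi$ is unsatisfiable.

\section{Limitation and Extension}\label{sec:limits}

\paragraph{Scope.}
The hard queries are artificial, and our results do not show that any query used in practice is out of reach. We prove no gap for a single query at a constant budget. Soundness is statistical, so systems that are private only against computationally bounded attackers are not covered.

The cost includes both checking and the work of the client, and some such restriction is needed. With exponential checking time a platform can test the sensitivity by exhaustive search. An interactive client of unbounded power can convince it that $\Psi_f$ is unsatisfiable \cite{LFKN}.

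\paragraph{Constant budgets.}
Small budgets arise when a constant budget is shared among many queries. The next result shows that answering the queries jointly does not help. A program \emph{answers a batch} with error $E$ and cost $S$ if its length is at most $S$ and, on every table, with probability at least $2/3$ it returns within $S$ steps a list of answers of which at least $90\%$ have error at most $E$. For $t$ sensitivity-one queries and total budget $1$, adding the noise for budget $1/t$ to each achieves error $6t$ in this sense, by Markov's inequality.

\begin{proposition}\label{prop:batch}
Assume $\coNP\not\subseteq\MA$. For every sound platform, every $d\ge2$ and every polynomial $p$ there are batches of $t=10n^{1/d}$ sensitivity-one queries $f_1,\dots,f_t$, with arbitrarily large $n$, which no program of cost $p(\sum_i|f_i|)$ answers at budget $1$ with error $n^{1-1/d}/4$.
\end{proposition}

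\paragraph{Sampled data.}
A \emph{testing problem} is a pair of families of distributions on records. An algorithm \emph{solves it with $m$ samples} if, given $m$ independent draws from a distribution in either family, it names the family with probability at least $2/3$. The draws are numbered, so that they form a table of $m$ records.

\begin{proposition}\label{prop:iid}
Assume $\coNP\not\subseteq\MA$. For every weakly sound platform, every $0<\eta<1$ and every polynomial $p$ there are arbitrarily large $m$, each with a testing problem, a budget $\eps\ge1/m$ and a sensitivity-one query $f$, such that:
\begin{enumerate}
\item adding the noise for budget $\eps$ to $f$ and comparing with a threshold solves the problem with $m$ samples;
\item no program of cost $p(|f|)$ solves it at budget $\eps$ with at most $m^{2-\eta}$ samples.
\end{enumerate}
\end{proposition}

The exponent $2$ cannot be improved for such problems. By subsample-and-aggregate \cite{NRS}, a platform can evaluate an untrusted $f$ on $O(1/\eps)$ disjoint blocks of $m$ samples and take a noisy vote, using $O(m^2)$ samples. Both propositions are proved in Appendix~\ref{app:ext}.

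\paragraph{Uniform queries.}
Our hard queries are indexed by unsatisfiable systems, and need not be produced by a single efficient algorithm. Call a sequence \emph{uniform} if its $t$th member can be computed in time polynomial in $t$. Completeness for uniform sequences has its own characterisation, in which the polynomials may depend on the sequence.

\begin{proposition}
The following are equivalent.
\begin{enumerate}
\item In some refutation system, every uniform sequence of unsatisfiable systems has refutations of length polynomial in $t$.
\item Some sound platform answers every uniform sequence of sensitivity-one queries, at every budget $\eps$, with error $6/\eps$ and cost polynomial in $t+1/\eps$.
\item For some $C,\eta>0$, some weakly sound platform does so with error $Cn^{1-\eta}/\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
The maps $f\mapsto\Psi_f$ and $\Phi\mapsto f_\Phi$ take polynomial time, so they preserve uniformity. The proof of Theorem~\ref{thm:main} then applies to each sequence.\qed
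\end{proof}

Statement (1) is the version, for randomised checkers, of the open question whether an optimal proof system exists \cite{KP}.

\section{Conclusion}

We asked whether a system that guarantees privacy for all its programs can offer every efficient private analysis. Already for the Laplace mechanism, this is possible exactly when all unsatisfiable systems of equations have short refutations. Unless the polynomial hierarchy collapses, every efficient library, type system or logic therefore misses some efficient sensitivity-one queries, and in the worst case its overhead is nearly that of ignoring the data. It remains to find which natural classes of queries do have complete systems, and whether an incompleteness of this kind occurs among the queries that analysts actually write.

\begin{thebibliography}{99}
\bibitem{AFG} M.~Arapinis, D.~Figueira, and M.~Gaboardi. Sensitivity of counting queries. In \emph{ICALP}, 2016.
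\bibitem{Barthe} G.~Barthe, B.~K\"opf, F.~Olmedo, and S.~Zanella-B\'eguelin. Probabilistic relational reasoning for differential privacy. In \emph{POPL}, 2012.
\bibitem{BF} D.~Beaver and J.~Feigenbaum. Hiding instances in multioracle queries. In \emph{STACS}, 1990.
\bibitem{BHZ} R.~Boppana, J.~H{\aa}stad, and S.~Zachos. Does co-NP have short interactive proofs? \emph{Information Processing Letters}, 25, 1987.
\bibitem{BGG} M.~Bun, M.~Gaboardi, and L.~Glinskih. The complexity of verifying Boolean programs as differentially private. In \emph{CSF}, 2022.
\bibitem{CR} S.~Cook and R.~Reckhow. The relative efficiency of propositional proof systems. \emph{Journal of Symbolic Logic}, 44, 1979.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{ES} H.~Ebadi and D.~Sands. Featherweight PINQ. arXiv:1505.02642, 2015.
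\bibitem{GHV} M.~Gaboardi, M.~Hay, and S.~Vadhan. Programming frameworks for differential privacy. arXiv:2403.11088, 2024.
\bibitem{GNP} M.~Gaboardi, K.~Nissim, and D.~Purser. The complexity of verifying loop-free programs as differentially private. In \emph{ICALP}, 2020.
\bibitem{GRS} A.~Ghosh, T.~Roughgarden, and M.~Sundararajan. Universally utility-maximizing privacy mechanisms. In \emph{STOC}, 2009.
\bibitem{GG} O.~Goldreich and S.~Goldwasser. On the limits of nonapproximability of lattice problems. \emph{Journal of Computer and System Sciences}, 60, 2000.
\bibitem{GUV} V.~Guruswami, C.~Umans, and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{Journal of the ACM}, 56, 2009.
\bibitem{JR} M.~Jha and S.~Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. \emph{SIAM Journal on Computing}, 42, 2013.
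\bibitem{KP} J.~Kraj\'{\i}\v{c}ek and P.~Pudl\'ak. Propositional proof systems, the consistency of first order theories and the complexity of computations. \emph{Journal of Symbolic Logic}, 54, 1989.
\bibitem{LM} E.~Leeman and P.~Manurangsi. Nearly-optimal private selection via Gaussian mechanism. In \emph{FORC}, 2026. arXiv:2511.06871.
\bibitem{LRSS} E.~Linder, S.~Raskhodnikova, A.~Smith, and T.~Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.
\bibitem{LFKN} C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan. Algebraic methods for interactive proof systems. \emph{Journal of the ACM}, 39, 1992.
\bibitem{McSherry} F.~McSherry. Privacy integrated queries: an extensible platform for privacy-preserving data analysis. In \emph{SIGMOD}, 2009.
\bibitem{Necula} G.~Necula. Proof-carrying code. In \emph{POPL}, 1997.
\bibitem{NRS} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.
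\bibitem{OpenAI} OpenAI. Manuscript on polynomial-factor hardness of the closest vector problem, 2026. Cited from memory.
\bibitem{PV} F.~Parvaresh and A.~Vardy. Correcting errors beyond the Guruswami--Sudan radius in polynomial time. In \emph{FOCS}, 2005.
\bibitem{Pellikaan} R.~Pellikaan. On decoding by error location and dependent sets of error positions. \emph{Discrete Mathematics}, 106/107, 1992.
\bibitem{wPINQ} D.~Proserpio, S.~Goldberg, and F.~McSherry. Calibrating data to sensitivity in private data analysis. arXiv:1203.3453, 2012.
\bibitem{Fuzz} J.~Reed and B.~C.~Pierce. Distance makes the types grow stronger: a calculus for differential privacy. In \emph{ICFP}, 2010.
\bibitem{Shoup} V.~Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Mathematics of Computation}, 54, 1990.
\bibitem{Steinke} T.~Steinke. Open problem: selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.
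\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:sens}}\label{app:sens}

We need three lemmas. The first extracts a solution from a binary matrix. Let $\Kbar$ be an algebraic closure of $\K$.

\begin{lemma}\label{lem:solution}
Let $\xi\in W$ be a nonzero matrix with entries in $\{0,1\}$. If $\xi\bz=\alpha\,\xi\be$ for some $\alpha\in\Kbar$, then $\Phi$ is satisfiable.
\end{lemma}
\begin{proof}
Row $i$ of the hypothesis reads $\sum_j\xi_{ij}\zeta^j=\alpha\xi_{i0}$. The elements $1,\zeta,\dots,\zeta^v$ are linearly independent over $\F_2$. So every row with $\xi_{i0}=0$ is zero, and all rows with $\xi_{i0}=1$ equal one vector $x^{\top}$, which has $x_0=1$. Thus $\xi_{ij}=\xi_{i0}x_j$.

Since $\xi\ne0$, some $i$ has $\xi_{i0}=1$. By symmetry $\xi_{0i}=1$, so row $0$ is nonzero and equals $x^{\top}$. By symmetry again $\xi_{i0}=x_i$ for all $i$. Hence $\xi=xx^{\top}$, and $\xi\in W$ says that $x$ solves $\Phi$.\qed
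\end{proof}

\begin{lemma}\label{lem:match}
Let $\Lambda$ be a nonzero locator of $z$. Then some functional matches $(z,\Lambda)$. Every such functional $\mu$ is consistent on $\Lambda^*$, and satisfies
\begin{equation}\label{eq:match}
\mu[\Lambda^*g^*]=z[\Lambda g]
\end{equation}
for all $g$ of total degree at most $3D$ with $\deg(\Lambda^*g^*)<4N$.
\end{lemma}
\begin{proof}
The substitution is injective on $\Pol$, so $\Lambda^*\ne0$. Matching therefore prescribes a well-defined linear map on the multiples of $\Lambda^*$ of degree less than $4N$, and this extends to a functional. Equation (\ref{eq:match}) follows by applying (L1) to the difference between $g$ and the lift of $g^*$.

Let $u$ be a multiple of $\Lambda^*$ of degree less than $2N$, and let $g$ be the lift of $u/\Lambda^*$. Then $\mu[u]=z[\Lambda g]$. The polynomials $\Lambda g^2$ and $Z_1g$ have total degree at most $3D$. Applying (\ref{eq:match}) to them, and then (L2) and (L3), gives
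\begin{align*}
\mu[u^2]&=z[\Lambda\cdot\Lambda g^2]=z[\Lambda g]^{(2)}=\mu[u]^{(2)},\\
\mu[Yu]\,\be&=z[\Lambda\cdot Z_1g]\,\be=z[\Lambda g]\,\bz=\mu[u]\,\bz .
\end{align*}
So $\mu$ is consistent on $\Lambda^*$.\qed
\end{proof}

The third lemma is the only place where unsatisfiability is used.

\begin{lemma}[Locators agree]\label{lem:agree}
Let $\Phi$ be unsatisfiable, and let $\Lambda_1,\Lambda_2$ be nonzero locators of a word $z$. Every explanation of $(z,\Lambda_1)$ is an explanation of $(z,\Lambda_2)$.
\end{lemma}
\begin{proof}
Let $\mu_1$ explain $(z,\Lambda_1)$. By Lemma~\ref{lem:match} choose $\mu_2$ matching $(z,\Lambda_2)$. Put
\[
\nu=\mu_1-\mu_2,\qquad G=\Lambda_2^*,\qquad H=\Lambda_1^*\Lambda_2^* ,
\]
so that $H\neq0$ and $\deg H<2N$. It suffices to show that $\nu$ vanishes on the multiples of $G$ of degree less than $4N$, for then $\mu_1$ matches $(z,\Lambda_2)$.

\medskip\noindent\textbf{Step 1: $\nu$ vanishes on multiples of $H$.}
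Let $\deg(Hu)<4N$. Apply (\ref{eq:match}) to $\mu_1$ with $g=\Lambda_2\hat u$, and to $\mu_2$ with $g=\Lambda_1\hat u$. Both polynomials have total degree at most $2D$, so
\[
\mu_1[Hu]=z[\Lambda_1\Lambda_2\hat u]=\mu_2[Hu].
\]
Hence $\nu$ induces a linear map on $\K[Y]/(H)$, which can be evaluated on any representative of degree less than $4N$. Extend it $\Kbar$-linearly to the algebra $\mathcal{A}=\Kbar[Y]/(H)$. Its values are symmetric matrices over $\Kbar$ that satisfy the linear equations defining $W$. Let $I$ be the ideal of $\mathcal{A}$ generated by $G$. We must show that $\nu$ vanishes on $I$.

\medskip\noindent\textbf{Step 2: $\nu$ satisfies (\ref{eq:cons}) for all $u\in I$.}
The functional $\mu_1$ is consistent on $1$, hence on $G$. By Lemma~\ref{lem:match} so is $\mu_2$. Both identities in (\ref{eq:cons}) are additive in the functional, so $\nu$ is consistent on $G$.

Since $G$ divides $H$, the ideal $I$ is spanned over $\Kbar$ by the multiples of $G$ in $\K[Y]$ of degree less than $\deg H<2N$. The identities hold for these. They also pass to $\Kbar$-linear combinations. The second is linear in $u$. Both sides of the first are additive in $u$, and are multiplied by $\kappa^2$ when $u$ is multiplied by a scalar $\kappa$.

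\medskip\noindent\textbf{Step 3: nilpotent elements.}
If $u\in I$ is nilpotent then $u^{2^r}=0$ for some $r$. All the powers $u^{2^j}$ lie in $I$. By Step~2, each entry of $\nu[u]$, raised to the power $2^r$, is the corresponding entry of $\nu[u^{2^r}]=0$. So $\nu[u]=0$.

\medskip\noindent\textbf{Step 4: idempotents.}
By the Chinese remainder theorem, $\mathcal{A}$ is the product of the local rings $\Kbar[Y]/((Y-\alpha)^{m_\alpha})$, where $\alpha$ ranges over the roots of $H$ and $m_\alpha$ is its multiplicity. Let $1_\alpha$ be the identity of the factor at $\alpha$. The component of $I$ in this factor is either the whole factor or consists of nilpotent elements. So $I$ is spanned by its nilpotent elements together with those $1_\alpha$ that lie in $I$.

Let $1_\alpha\in I$ and put $\xi=\nu[1_\alpha]$. As $1_\alpha^2=1_\alpha$, Step~2 gives $\xi=\xi^{(2)}$. So $\xi$ has entries in $\{0,1\}$, and in particular lies in $W$. The element $(Y-\alpha)1_\alpha$ of $I$ is nilpotent, so Step~3 gives $\nu[Y1_\alpha]=\alpha\xi$. By Step~2 again, $\xi\bz=\alpha\,\xi\be$. Since $\Phi$ is unsatisfiable, Lemma~\ref{lem:solution} forces $\xi=0$. Together with Step~3, this shows that $\nu$ vanishes on $I$.\qed
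\end{proof}

\begin{proof}[of Theorem~\ref{thm:sens}]
By Lemma~\ref{lem:agree}, whether $(z,\Lambda)$ is positive does not depend on the nonzero locator $\Lambda$. So any nonzero locator may be used to evaluate $f_\Phi$.

Let $z$ and $z'$ be the words of neighbouring tables. They agree except possibly at one point $a$. If $\Lambda(a)=0$ then $z[\Lambda g]=z'[\Lambda g]$ for every $g$. Definitions~\ref{def:loc} and~\ref{def:expl} apply the word only to multiples of $\Lambda$. Therefore
\[
\Loc_a=\{\Lambda\in\Loc(z)\mid\Lambda(a)=0\}=\{\Lambda\in\Loc(z')\mid\Lambda(a)=0\},
\]
and for nonzero $\Lambda\in\Loc_a$ the pairs $(z,\Lambda)$ and $(z',\Lambda)$ have the same explanations. As $\Lambda(a)=0$ is one linear condition, each of $\Loc(z)$ and $\Loc(z')$ has dimension $\dim\Loc_a$ or $\dim\Loc_a+1$.

\medskip\noindent\textbf{Case 1: $\Loc_a=\{0\}$.}
Both dimensions are at most one, so $f_\Phi$ is $0$ on both tables.

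\medskip\noindent\textbf{Case 2: $\Loc_a\ne\{0\}$.}
Evaluate $f_\Phi$ on both tables with the same nonzero $\Lambda\in\Loc_a$. If neither pair is positive, both values are $0$. Otherwise both pairs are positive, and the values $\dim\Loc(z)-1$ and $\dim\Loc(z')-1$ differ by at most one.

\medskip
So $f_\Phi$ has sensitivity one. Finally, let $z$ be a codeword. Then $\dim\Loc(z)=N$, and we may use the locator $1$. The only functional matching $(z,1)$ is $\mu[u]=z[\hat u]$. By Lemma~\ref{lem:match} it is consistent on $1$, and it has $\mu[1]_{00}=\lab(z)$. Hence $f_\Phi(\tab(z))=(N-1)\cdot\lab(z)$.\qed
\end{proof}

\section{Proofs of Propositions~\ref{prop:batch} and~\ref{prop:iid}}\label{app:ext}

In each case we attach an instance of polynomial size to $\Phi$ and change the experiment run by the verifier of Lemma~\ref{lem:toproof}. As before, the verifier accepts at once if $\Code_1$ is empty. We show that a program of the excluded kind then serves as a refutation of $\Phi$. If such programs existed for all but finitely many unsatisfiable $\Phi$ with $\Code_1$ nonempty, we would have $\coNP\subseteq\MA$.

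\begin{proof}[of Proposition~\ref{prop:batch}]
Let $t=10q$. A record now has one key and $t$ values, and $f_i$ evaluates $f_\Phi$ using the $i$th value of each record. If $\Phi$ is unsatisfiable then each $f_i$ has sensitivity one.

The verifier draws independent uniform codewords $z_1,\dots,z_t\in\Code$, and runs the program at budget $1$ on the table $T=\{(a,z_1(a),\dots,z_t(a))\mid a\in\F^d\}$. The run succeeds if it stops in time and, for at least $90\%$ of the indices $i$, the $i$th answer is at distance less than $R/2$ from $R\cdot\lab(z_i)$. If $\Phi$ is unsatisfiable, a program that answers the batch with error $n^{1-1/d}/4$ succeeds with probability at least $2/3$.

Suppose $\Phi$ is satisfiable, and take $w$ from Lemma~\ref{lem:short}. Write $z_i=y_i+b_iw$, where the $y_i$ are uniform in $\Code_0$, the $b_i$ are uniform bits, and all are independent. The table $T_0$ formed from the $y_i$ is independent of the labels $b_i$, and is within distance $2q$ of $T$. By Hoeffding's inequality, the answers produced on $T_0$ fit $90\%$ of the labels with probability at most $e^{-0.32t}$. Applying soundness along $2q$ steps, any program succeeds on $T$ with probability at most $e^{2q-0.32t}=e^{-1.2q}<1/3$. A constant number of trials separates the two cases.\qed
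\end{proof}

\begin{proof}[of Proposition~\ref{prop:iid}]
Fix $d>2/\eta$. For $i\in\{0,1\}$, let the $i$th family consist of the uniform distributions on $\tab(z)$ with $z\in\Code_i$. Put $m=\lceil n\ln(100n)\rceil$ and $\eps=1/\lfloor R/16\rfloor$, so that $\eps\ge1/m$. Let $f$ evaluate $f_\Phi$ on tables of at most $m$ numbered records, ignoring the numbers. One record still affects the word in at most one point, so $f$ has sensitivity one when $\Phi$ is unsatisfiable.

With probability at least $0.99$, the $m$ draws include every key, and then $f$ equals $R\cdot\lab(z)$. The noise has magnitude at most $6/\eps<R/2$ with probability at least $63/64$. Comparing with $R/2$ therefore solves the problem, which proves (1).

For (2), a refutation also names a sample size $m'\le n/(40q\eps)$. By (\ref{eq:params}) this bound is $\Omega(n^{2-2/d})$, which exceeds $m^{2-\eta}$ for large $n$. For each $i$, the verifier draws $z$ uniformly from $\Code_i$ and runs the program on $m'$ draws from $\tab(z)$. Let $\sigma_i$ be the probability that the program answers $i$ in time. If it solves the problem then $\sigma_0,\sigma_1\ge2/3$.

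If $\Phi$ is satisfiable, couple the two experiments by using $z$ and $z+w$ with the same sequence of keys. The expected distance between the two tables is at most $2m'q/n$. By (\ref{eq:tv}), $\sigma_0+\sigma_1\le1+4\eps m'q/n\le1.1$. The test of Lemma~\ref{lem:toproof} separates the two cases.\qed
\end{proof}

\end{document}
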